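\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\diff}{\,\mathrm{d}}

\title{The measure concentration effect for matrices\\
by a comparison of volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $A$ be a real $(m\times n)$-matrix of rank $m<n$ with condition
number $\kappa$. Yserentant has bounded, for
$0\leq\kappa\delta<\sqrt{m/n}$, the fraction of the unit ball on which
$\|Ax\|<\delta\,\|A\|\|x\|$ by the $m$th power of an explicit number less
than one. We prove this theorem and its counterpart for
$\sqrt{m/n}<\delta\leq1$, with unchanged constants, in a few lines.
In suitable orthonormal coordinates, a diagonal matrix maps the
exceptional part of the ball into the ball, and the bound is read off
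from its determinant. No integral has to be evaluated and no parameter
optimized. The random projection theorem follows as a special case.
\end{abstract}


\section{Introduction}
\label{sec1}

Let $1\leq m<n$ and consider a real $(m\times n)$-matrix $A\neq0$ with
singular values $\sigma_1\leq\cdots\leq\sigma_m$. Vectors are measured
in the euclidean norm and matrices in the spectral norm, so that
$\|A\|=\sigma_m$. We ask on which fraction of the unit ball, or
equivalently of the unit sphere, the inequality
\begin{equation}    \label{eq1.1}
\|Ax\|\geq\delta\,\|A\|\|x\|
\end{equation}
is satisfied. Yserentant \cite{Yserentant} gave an answer in terms of
\begin{equation}    \label{eq1.2}
\xi=\sqrt{\frac{m}{n}},\qquad
\phi(\vartheta)=\vartheta\,\exp\bigg(\frac{1-\vartheta^2}{2}\bigg).
\end{equation}
If $A$ has rank $m$ and condition number $\kappa=\sigma_m/\sigma_1$ and
if $0\leq\kappa\delta<\xi$, then (\ref{eq1.1}) fails on a fraction of at
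most $\phi(\kappa\delta/\xi)^m$. If $\xi<\delta\leq1$, it holds on a
fraction of at most $\phi(\delta/\xi)^m$. As $\phi(\vartheta)<1$ for
$\vartheta\neq1$, these bounds decay exponentially in $m$ when the
argument of $\phi$ stays away from one. The two statements, Theorems~4.4
and~4.6 in \cite{Yserentant}, form the main result of that paper. Our
purpose is to give them a simpler proof.

For orthogonal projections, the estimates are a quantitative form of the
random projection theorem that underlies the work of Johnson and
Lindenstrauss \cite{JL}. In this case they are contained in Lemma~2.2 of
Dasgupta and Gupta \cite{DG}, whose proof is the standard one and the
simplest earlier one known to us; see \cite{BSS} for a recent account of
the subject. The arguments in \cite{DG} and \cite{Yserentant} consist of
the same four steps. The uniform distribution is replaced by a Gaussian
one, the exponential Markov inequality is applied, the resulting Gaussian
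integrals are evaluated, and the outcome is minimized over a free
parameter. The calculation is then repeated for the other tail. A second
route first identifies the law of the squared length of the projection as
a beta distribution and then estimates its tails \cite{FM},
\cite{Duembgen}. With more effort, it also leads to sharper bounds
\cite{HD}.

The proof given here requires neither the four steps nor any knowledge
of the distribution. It uses the fact that a linear map multiplies
volumes by the absolute value of its determinant, one algebraic identity
that serves for both tails, and the inequality $1+u\leq\mathrm{e}^u$.
Its closest relative is the elementary estimate of spherical caps in
Ball's lectures \cite[Lecture~2]{Ball} and in Tkocz's note \cite{Tkocz},
where the sector spanned by a cap is enclosed in a smaller, shifted ball.
The idea of enclosing a sector in a body of known volume is taken from
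there. We use an ellipsoid centered at the origin, which works for
subspaces of every dimension $m<n$ and gives precisely the constants of
\cite{DG} and \cite{Yserentant}. We have not found this argument in the
literature. The estimates themselves are not new.

Section~\ref{sec2} contains the complete proof. The remaining sections
are supplements and are not needed for it. Section~\ref{sec3} obtains
the exact probabilities calculated in \cite{Yserentant} from volumes of
products of balls. Section~\ref{sec4} derives the refined bounds of
Theorems~4.1 and~4.5 in \cite{Yserentant} and the random projection
theorem.


\section{A comparison of volumes and the main estimates}
\label{sec2}

Let $B$ be the closed unit ball and $\lambda$ the volume measure in
$\mathbb{R}^n$. By a cone we mean a Borel set that contains all positive
multiples of its elements. Its volume ratio
\begin{equation}    \label{eq2.1}
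\mu(C)=\frac{\lambda(C\cap B)}{\lambda(B)}
\end{equation}
does not change if $B$ is replaced by the ball of any radius $R>0$ around
the origin. It is the quantity estimated in \cite{Yserentant}, and is at
the same time the probability that a uniformly distributed unit vector
lies in $C$. For a cone defined by an inequality, we write this
inequality as the argument of $\mu$.

\begin{lemma}       \label{thm2.1}
If $L$ is an invertible $(n\times n)$-matrix and $\|Lx\|\leq\|x\|$ for
all $x$ in the cone $C$, then $\mu(C)\leq1/|\det L|$.
\end{lemma}

\begin{proof}
$L$ maps $C\cap B$ into $B$. Hence
$|\det L|\,\lambda(C\cap B)\leq\lambda(B)$.
\end{proof}

Let $Px=(x_1,\ldots,x_m)$. The mean value of $\|Px\|^2$ on the unit
sphere is $\xi^2$. This suggests choosing the diagonal matrix $L$ that
takes the unit vectors with $\|Px\|=\delta$ to unit vectors with
$\|Px\|=\xi$.

\begin{lemma}       \label{thm2.2}
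Let $0<\delta<1$. Let $C$ be the cone $\|Px\|\leq\delta\,\|x\|$ if
$\delta\leq\xi$, and the cone $\|Px\|\geq\delta\,\|x\|$ if $\delta>\xi$.
Then
\begin{equation}    \label{eq2.2}
\mu(C)\leq
\bigg(\frac{\delta}{\xi}\bigg)^m
\bigg(\frac{1-\delta^2}{1-\xi^2}\bigg)^{(n-m)/2}
\leq\phi\bigg(\frac{\delta}{\xi}\bigg)^m.
\end{equation}
\end{lemma}

\begin{proof}
Let $L$ multiply the first $m$ components of a vector by $\xi/\delta$ and
the other $n-m$ by $\sqrt{(1-\xi^2)/(1-\delta^2)}$. For a unit vector $x$
with $\|Px\|^2=s$,
\begin{equation}    \label{eq2.3}
\|Lx\|^2=\frac{\xi^2}{\delta^2}\,s+\frac{1-\xi^2}{1-\delta^2}\,(1-s)
=1+\frac{(\xi^2-\delta^2)(s-\delta^2)}{\delta^2(1-\delta^2)}.
\end{equation}
If $x\in C$, the last numerator is in both cases at most zero. Thus
$\|Lx\|\leq\|x\|$ on $C$, and Lemma~\ref{thm2.1} gives the first
inequality. The second follows from $1+u\leq\mathrm{e}^u$ with
$u=(\xi^2-\delta^2)/(1-\xi^2)$, since $(n-m)u=m(1-\delta^2/\xi^2)$.
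\end{proof}

The main theorem follows by comparing $A$ with $P$, as is also done in
\cite{Yserentant}.

\begin{theorem}     \label{thm2.3}
Let $A\neq0$ be an $(m\times n)$-matrix, $m<n$. If $A$ has rank $m$ and
condition number $\kappa$ and if $0\leq\kappa\delta<\xi$, then
\begin{equation}    \label{eq2.4}
\mu\big(\|Ax\|<\delta\,\|A\|\|x\|\big)
\leq\phi\bigg(\frac{\kappa\delta}{\xi}\bigg)^m.
\end{equation}
If $\xi<\delta\leq1$, then, whatever the rank of $A$,
\begin{equation}    \label{eq2.5}
\mu\big(\|Ax\|\geq\delta\,\|A\|\|x\|\big)
\leq\phi\bigg(\frac{\delta}{\xi}\bigg)^m.
\end{equation}
\end{theorem}

\begin{proof}
Choose orthonormal coordinates whose last $n-m$ axes lie in the kernel
of $A$. This affects neither norms nor volumes, and gives
\[
\sigma_1\|Px\|\leq\|Ax\|\leq\sigma_m\|Px\|.
\]
The cone in (\ref{eq2.4}) is therefore contained in the cone
$\|Px\|\leq\kappa\delta\,\|x\|$, and the cone in (\ref{eq2.5}) in the cone
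$\|Px\|\geq\delta\,\|x\|$. For $\delta=0$ and $\delta=1$, respectively,
these larger cones are proper subspaces and have volume zero. In all
other cases Lemma~\ref{thm2.2} applies.
\end{proof}

The proof shows that the right-hand sides can be replaced by the middle
term of (\ref{eq2.2}), with $\kappa\delta$ in place of $\delta$ in the
case of (\ref{eq2.4}). This is the sharper intermediate bound that
appears in \cite[(4.5)]{Yserentant}.


\section{Exact values for orthogonal projections}
\label{sec3}

We keep $n$ fixed, write $P_rx=(x_1,\ldots,x_r)$ for $1\leq r\leq n$,
and set
\begin{equation}    \label{eq3.1}
F_r(\delta)=\mu\big(\|P_rx\|<\delta\,\|x\|\big),\qquad 0\leq\delta<1.
\end{equation}
In particular, $F_n=0$. Theorems~3.2 and~3.3 in \cite{Yserentant} express
$F_m$ by a finite sum of positive terms, with a remainder if $n-m$ is
odd, and are proved there by differentiation. Each of these terms is a
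ratio of volumes. To see this, we need the well-known generalization of
Archimedes' theorem on sphere and cylinder (see \cite{VGS}, for example),
whose proof we recall.

\begin{lemma}       \label{thm3.1}
Let $n\geq3$. If two fixed components are deleted from a uniformly
distributed unit vector in $\mathbb{R}^n$, the remaining vector is
uniformly distributed in the unit ball of $\mathbb{R}^{n-2}$.
\end{lemma}

\begin{proof}
Up to a null set, the sphere consists of the points
$(u,\rho\cos\theta,\rho\sin\theta)$ with $\|u\|<1$,
$\rho=\sqrt{1-\|u\|^2}$, and $0\leq\theta<2\pi$. The Gram determinant of
this parametrization is $\rho^2(1+\|\nabla\rho\|^2)=\rho^2+\|u\|^2=1$.
\end{proof}

Let $\nu_d=\pi^{d/2}/\Gamma(d/2+1)$ be the volume of the $d$-dimensional
unit ball, with $\nu_0=1$. The next lemma is a geometric form of a
classical recurrence for the incomplete beta function
\cite[\S8.17]{NIST}.

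\begin{lemma}       \label{thm3.2}
For $1\leq r\leq n-2$ and $0\leq\delta<1$,
\begin{equation}    \label{eq3.2}
F_r(\delta)-F_{r+2}(\delta)=\frac{\nu_r\,\nu_{n-r-2}}{\nu_{n-2}}\,
\delta^r(1-\delta^2)^{(n-r-2)/2}.
\end{equation}
\end{lemma}

\begin{proof}
Split a uniformly distributed unit vector as $x=(y,w,z)$, with parts of
the dimensions $r$, $2$, and $n-r-2$. The left-hand side is the
probability that $\|P_rx\|<\delta\leq\|P_{r+2}x\|$, that is, that
\[
\|y\|<\delta,\qquad \|z\|\leq\sqrt{1-\delta^2}.
\]
These conditions describe a product of two balls that lies inside the
unit ball of $\mathbb{R}^{n-2}$. By Lemma~\ref{thm3.1}, $(y,z)$ is
uniformly distributed in the latter.
\end{proof}

\begin{theorem}     \label{thm3.3}
Let $k=(n-m-2)/2$, $l=m/2$, and $0\leq\delta<1$. Then
\begin{equation}    \label{eq3.3}
F_m(\delta)=\sum_{j=0}^{\lfloor k\rfloor}
\frac{\Gamma(k+l+1)}{\Gamma(k-j+1)\Gamma(l+j+1)}\,
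(1-\delta^2)^{k-j}\delta^{2(l+j)}+\Delta(\delta),
\end{equation}
where $\Delta=0$ if $n-m$ is even and $\Delta=F_{n-1}$ if $n-m$ is odd.
\end{theorem}

\begin{proof}
Add the equations (\ref{eq3.2}) for $r=m+2j$, $0\leq j\leq\lfloor k\rfloor$.
For $n-m=1$ the sum is empty and there is nothing to prove.
\end{proof}

The remainder can be read off from the classical beta integral. Write
the unit vectors as $(ta,\sqrt{1-t^2}\,b)$ with unit vectors
$a\in\mathbb{R}^r$ and $b\in\mathbb{R}^{n-r}$, where $r<n$. The area
element is $t^{r-1}(1-t^2)^{(n-r-2)/2}\diff t\diff a\diff b$, and the
unit sphere in $\mathbb{R}^d$ has the area $d\nu_d$. Therefore
\begin{equation}    \label{eq3.4}
F_r(\delta)=\frac{2\,\Gamma(n/2)}{\Gamma(r/2)\Gamma((n-r)/2)}
\int_0^\delta t^{r-1}(1-t^2)^{(n-r-2)/2}\diff t,
\end{equation}
and the right-hand side equals one for $\delta=1$. For $r=n-1$, the
substitution $t=\delta s$ and the inequality $1-\delta^2s^2\geq1-s^2$
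yield the bound $0\leq\Delta(\delta)\leq\delta^{n-1}$, as in
\cite{Yserentant}.


\section{On refined bounds and the random projection theorem}
\label{sec4}

The estimate (\ref{eq2.4}) involves only the extremal singular values.
In \cite{Yserentant} it is deduced from a bound that involves all of
them, Theorem~4.1 there. We did not need this bound, but it too is an
instance of Lemma~\ref{thm2.1}.

\begin{theorem}     \label{thm4.1}
Let $A\neq0$ be an $(m\times n)$-matrix, $m<n$, and let $\delta>0$. For
$0\leq t<1/(\delta^2\sigma_m^2)$, the volume ratio of the cone
$\|Ax\|<\delta\,\|A\|\|x\|$ is at most
\begin{equation}    \label{eq4.1}
X(t)=\big(1-\delta^2\sigma_m^2t\big)^{-(n-m)/2}
\prod_{k=1}^m\big(1-\delta^2\sigma_m^2t+\sigma_k^2t\big)^{-1/2}.
\end{equation}
\end{theorem}

\begin{proof}
Let $L$ be the positive definite square root of
$(1-\delta^2\sigma_m^2t)I+tA^{\mathsf T}\!A$. Its determinant is
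$1/X(t)$, and on the given cone
\[
\|Lx\|^2=\|x\|^2+t\,\big(\|Ax\|^2-\delta^2\|A\|^2\|x\|^2\big)\leq\|x\|^2.
\qedhere
\]
\end{proof}

The logarithms of the factors in (\ref{eq4.1}) are convex in $t$. That of
the first factor is strictly convex and tends to infinity at the right
end of the interval. Hence $X$ is strictly convex and attains a minimum,
which is the form in which the bound is stated in \cite{Yserentant}.

This proof also explains why our constants agree with the earlier ones.
The Gaussian method ends with the integral of
$\pi^{-n/2}\exp(-\|Lx\|^2)$, whose value is $1/|\det L|$. For $A=P$ and
$0<\delta<\xi$, the minimizing parameter found in \cite{Yserentant}
produces the matrix $L$ of Lemma~\ref{thm2.2}. The number $1/|\det L|$ is
moreover the mean value of $\|Lx\|^{-n}$ over the unit sphere, an
identity familiar from the angular Gaussian distribution \cite{Tyler},
and Lemma~\ref{thm2.1} could be obtained from it by Markov's inequality.
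The inclusion $L(C\cap B)\subseteq B$ makes both integrals unnecessary.

If only a few singular values are small, it is better to discard them.
The case $\kappa_r=1$ of the following statement is Theorem~4.5 in
\cite{Yserentant}, where the extension to $\kappa_r>1$ is indicated after
Lemma~2.7.

\begin{theorem}     \label{thm4.2}
Let $A$ be an $(m\times n)$-matrix, $m<n$, of rank at least $r\geq1$. Set
$\kappa_r=\sigma_m/\sigma_{m-r+1}$ and $\xi_r=\sqrt{r/n}$. If
$0\leq\kappa_r\delta<\xi_r$, then
\begin{equation}    \label{eq4.2}
\mu\big(\|Ax\|<\delta\,\|A\|\|x\|\big)
\leq\phi\bigg(\frac{\kappa_r\delta}{\xi_r}\bigg)^r.
\end{equation}
\end{theorem}

\begin{proof}
Take orthonormal eigenvectors of $A^{\mathsf T}\!A$, ordered by
decreasing eigenvalues, as coordinate axes. Then
$\|Ax\|\geq\sigma_{m-r+1}\|P_rx\|$, so that the cone is contained in the
cone $\|P_rx\|<\kappa_r\delta\,\|x\|$. The latter is empty for
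$\delta=0$. Otherwise apply Lemma~\ref{thm2.2} with $r$ in place of $m$.
\end{proof}

We close with the random projection theorem, again with the constant
given in \cite{Yserentant}.

\begin{theorem}     \label{thm4.3}
Let $0<\varepsilon<1$ and $c=-\ln\phi(2)=3/2-\ln2$. A uniformly
distributed unit vector $x\in\mathbb{R}^n$ satisfies
\begin{equation}    \label{eq4.3}
(1-\varepsilon)\sqrt{\frac{m}{n}}\leq\|Px\|<(1+\varepsilon)\sqrt{\frac{m}{n}}
\end{equation}
with probability greater than $1-2\exp(-c\,\varepsilon^2m)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm2.3} with $A=P$, the two inequalities fail with
probabilities at most $\phi(1-\varepsilon)^m$ and
$\phi(1+\varepsilon)^m$; if $(1+\varepsilon)\xi>1$, the second cannot
fail at all. For $u>-1$,
\[
-\ln\phi(1+u)=\frac{u^2}{2}+u-\ln(1+u)
=u^2\bigg(\frac12+\int_0^1\frac{s}{1+us}\diff s\bigg).
\]
The last factor decreases strictly in $u$ and equals $c$ at $u=1$. Thus
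$\phi(1\pm\varepsilon)<\exp(-c\,\varepsilon^2)$.
\end{proof}


\begin{thebibliography}{99}

\bibitem{Ball}
K.~Ball, \emph{An elementary introduction to modern convex geometry}, in
Flavors of Geometry, MSRI Publ.~31, Cambridge University Press, 1997,
pp.~1--58.

\bibitem{BSS}
A.~S. Bandeira, A.~Singer, and T.~Strohmer, \emph{Mathematics of Data
Science}, arXiv:2607.11938, 2026.

\bibitem{DG}
S.~Dasgupta and A.~Gupta, \emph{An elementary proof of a theorem of
Johnson and Lindenstrauss}, Random Structures Algorithms, 22 (2003),
pp.~60--65.

\bibitem{Duembgen}
L.~D\"umbgen, \emph{New goodness-of-fit tests and their application to
nonparametric confidence sets}, Ann. Statist., 26 (1998), pp.~288--314.

\bibitem{FM}
P.~Frankl and H.~Maehara, \emph{Some geometric applications of the beta
distribution}, Ann. Inst. Statist. Math., 42 (1990), pp.~463--474.

\bibitem{HD}
A.~Henzi and L.~D\"umbgen, \emph{Various new inequalities for beta
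distributions}, arXiv:2202.06718, version of August 2023.

\bibitem{JL}
W.~B. Johnson and J.~Lindenstrauss, \emph{Extensions of Lipschitz
mappings into a Hilbert space}, Contemp. Math., 26 (1984), pp.~189--206.

\bibitem{NIST}
F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, eds.,
\emph{NIST Handbook of Mathematical Functions}, Cambridge University
Press, 2010.

\bibitem{Tkocz}
T.~Tkocz, \emph{An upper bound for spherical caps}, Amer. Math. Monthly,
119 (2012), pp.~606--607.

\bibitem{Tyler}
D.~E. Tyler, \emph{Statistical analysis for the angular central Gaussian
distribution on the sphere}, Biometrika, 74 (1987), pp.~579--589.

\bibitem{VGS}
A.~R. Voelker, J.~Gosmann, and T.~C. Stewart, \emph{Efficiently sampling
vectors and coordinates from the $n$-sphere and $n$-ball}, technical
report, Centre for Theoretical Neuroscience, Waterloo, 2017.

\bibitem{Yserentant}
H.~Yserentant, \emph{A measure concentration effect for matrices of high,
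higher, and even higher dimension}, arXiv:2010.13505, 2020.

\end{thebibliography}

\end{document}
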